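# Prescribed Convergence Times at Prescribed Initial Norms in the Deterministic Feng and Douglas Minor Component Analysis Algorithms

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** A large initial weight norm has been recommended as a way to accelerate the minor component analysis (MCA) algorithms of Feng and Douglas. We determine how far this advice can be taken in the deterministic discrete time (DDT) model. For a positive definite matrix with a simple smallest eigenvalue and a small learning rate, we find the largest ball in which almost every initial vector converges. Its squared radius is obtained exactly for Feng's algorithm and to within one for Douglas' algorithm. Outside this ball, neither convergence nor speed need be monotone in the norm. Given any $n$ norms in an interval and any $n$ sufficiently large integers, we construct an ill-conditioned matrix of order $n+3$ and one initial direction with the following property. For every sufficiently small learning rate, after a common rescaling of the norms, the run from the $i$th norm converges, and its direction cosine jumps from nearly 0 to nearly 1 exactly at the $i$th prescribed iteration. Every norm in the interval that is not close to a listed one gives divergence. We deduce that no number of training instances independent of the dimension suffices to select a convergent norm in an interval. An analogous table of step sizes is realized by gradient descent on a strongly convex quartic polynomial.

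**INDEX TERMS** Minor component analysis (MCA), neural networks, deterministic discrete time (DDT) method, initial weight vector, convergence speed.

## I. INTRODUCTION

Total least squares, surface fitting and direction finding all require the eigenvector that belongs to the smallest eigenvalue of a correlation matrix. A single linear neuron can estimate this minor component from a data stream. Oja [2] and Xu *et al.* [3] gave early learning rules for this task. Feng *et al.* [4] and Douglas *et al.* [5] gave rules in which a power of the weight norm multiplies the anti-Hebbian term.

Such rules are commonly studied through their DDT systems, in which the input outer product is replaced by its mean [6]. Sufficient conditions for convergence, stated in terms of the learning rate and the initial norm, appear in [7]–[10]. Chaos in Douglas' algorithm is examined in [11].

Chen *et al.* [1] asked how the initial norm affects speed. Assuming that no eigencomponent of the weight vector changes sign, they argued that a larger norm accelerates the Feng and Douglas algorithms. They recommended a large norm that still gives convergence, and they raised the problem of bounding the admissible norms. They also proposed a new rule and proved its convergence from a ball.

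Related questions have been studied for gradient descent. Fractal boundaries between convergence and divergence were observed numerically in [12], [13], and [13] attributes them to nonconvexity in its examples. For matrix factorization with large steps they were established in [14]. Upper bounds on the number of examples needed to tune a step size are given in [15], [16], and [16] also treats the initialization scale. Lower bounds for step size tuning are obtained in [17] with piecewise quadratic objectives that may be discontinuous.

We first find the largest admissible ball for the two algorithms. One might hope to do better along a given initial direction by locating the norm at which convergence stops. We show that such a threshold exists for the new rule of [1].

Our main result, Theorem 4, shows that the Feng and Douglas algorithms need not have such a threshold. Up to a common scale, the convergent norms can be confined to windows at any prescribed positions. The iteration counts in these windows can be any sufficiently large integers, in any order. The form of this statement is modeled on the theorem of Greenbaum *et al.* [18] that GMRES admits every nonincreasing convergence curve. To our knowledge, no statement of this kind was known for an MCA algorithm.

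The construction uses no chaos, and it holds for all sufficiently small learning rates. It is a worst-case result in exact arithmetic. The matrices are very ill conditioned, the bound on the learning rate depends on the prescribed data, and we give no lower bound on the widths of the windows. The runs lie outside the sign condition of [1], so they limit extensions of that analysis and do not contradict it.

Section II treats admissible balls and thresholds. Section III gives the construction, Section IV derives its consequences, and Section V concludes.

## II. ANALYSIS OF ADMISSIBLE INITIAL NORMS

Let $R$ be symmetric with eigenvalues $\sigma_1\ge\dots\ge\sigma_{m-1}>\sigma_m\ge0$ and orthonormal eigenvectors $a_1,\dots,a_m$. With learning rate $\mu>0$, the DDT system of Feng's algorithm is

$$\Theta(t+1)=\Theta(t)-\mu\left[\|\Theta(t)\|^2R\Theta(t)-\Theta(t)\right],\tag{1}$$

and that of Douglas' algorithm is

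$$\Theta(t+1)=\Theta(t)-\mu\left[\|\Theta(t)\|^4R\Theta(t)-\big(\Theta^T(t)R\Theta(t)\big)\Theta(t)\right].\tag{2}$$

Put $\phi_j(t)=a_j^T\Theta(t)$ and $s(t)=\|\Theta(t)\|^2$. Both systems have the form

$$\phi_j(t+1)=c_j(t)\phi_j(t),\qquad c_1(t)\le\dots\le c_m(t).\tag{3}$$

The direction cosine is $C(t)=|\phi_m(t)|/\|\Theta(t)\|$. It does not decrease at a step with $c_1(t)>0$. A run *diverges* if $\|\Theta(t)\|\to\infty$.

Call $\Theta(0)$ *regular* if $\phi_m(t)\ne0$ for all $t$. In (1) and (2), each $\phi_m(t)$ is a nonzero polynomial in $\Theta(0)$, so almost every initial vector is regular.

### A. FEVG'S MCA ALGORITHM

*Theorem 1:* Suppose that $\sigma_m>0$, $\mu\le1/2$ and $\mu(\sigma_1-\sigma_m)<2\sigma_m$. Put $\bar s=(2+\mu)/(\mu\sigma_1)$.

If $s(0)<\bar s$, then $s(t)\le\max\{s(0),1/\sigma_m\}$ for all $t$, and every regular run of (1) converges to $\pm a_m/\sqrt{\sigma_m}$. If $\phi_1^2(0)>\bar s$, the run diverges.

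*Proof:* Here $c_j=1+\mu-\mu\sigma_js$, and the hypotheses give $1/\sigma_m<\bar s$. For $s<\bar s$ we have $c_1>-1$. In particular, all $|c_j|<1$ when $1/\sigma_m<s<\bar s$.

*Situation 1:* $s(t)\le1/\sigma_m$ for some $t$.

Then $c_m\ge1$ and $|c_j|\le c_m$, so $s(t+1)\le s(t)[1+\mu-\mu\sigma_ms(t)]^2$. Since $\mu\le1/2$, this bound increases on $[0,1/\sigma_m]$, and it fixes the right endpoint. Thus $s$ stays in that interval. In a regular run, $|\phi_m|$ is then positive, nondecreasing and bounded. Hence $c_m\to1$ and $s\to1/\sigma_m$.

*Situation 2:* $s(t)>1/\sigma_m$ for all $t$.

Then $s$ decreases. A limit above $1/\sigma_m$ would keep all $|c_j|$ below a constant less than 1, which is impossible. Again $s\to1/\sigma_m$.

In both situations $c_m\to1$, and $c_j\to1-\mu(\sigma_j-\sigma_m)/\sigma_m\in(-1,1)$ for $j<m$. This proves convergence.

If $\phi_1^2(0)>\bar s$, induction gives $c_1(t)\le1+\mu-\mu\sigma_1\phi_1^2(0)<-1$ for all $t$. ∎

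### B. DOUGLAS' MCA ALGORITHM

*Theorem 2:* Suppose that $\sigma_m>0$ and $\mu\sigma_1\le1/8$. Put $S=\sqrt{2/(\mu\sigma_1)}$.

If $s(0)\le S-1$, then $s(t)\le\max\{s(0),2\}$ for all $t$, and every regular run of (2) converges to $\pm a_m$. If $\phi_1^2(0)\ge S+1$, the run diverges.

*Proof:* Let $\rho=\Theta^TR\Theta/s$, so that $c_j=1+\mu\rho s-\mu\sigma_js^2$. Expanding the squared norm and using $\|R\Theta\|^2\le\sigma_1\rho s$, we obtain for $s=s(t)\ge1/2$

$$s(t+1)\le s\,[1-\mu\rho s\,q(s)],\qquad q(s)=2(s-1)-\mu\sigma_1s^3.\tag{4}$$

The function $q$ is concave. We have $q(4/3)>0$, and $q(S-1)=2(S^2-3S+1)/S^2>0$ because $S\ge4$. Since $\rho\ge\sigma_m$, each step from $[4/3,S-1]$ reduces $s$ by at least a fixed factor.

For $s\le2$ we have $1/2\le c_j\le1+s/8$. Thus $s(t)\le4/3$ implies $s(t+1)\le(4/3)(7/6)^2<2$. The run therefore enters $\{s\le2\}$ and stays there, and the stated bound on $s$ holds.

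For $0<s\le1$, the Cauchy–Schwarz inequality gives $s(t+1)\ge s[1+\mu\rho s(1-s)]^2\ge s$. For $1\le s\le2$ we have $s(t+1)\ge1/4$. So $s$ is bounded away from zero in a regular run. Eventually, for $j<m$,

$$0<c_j/c_m\le1-\tfrac45\mu s^2(\sigma_{m-1}-\sigma_m),$$

and hence $C(t)\to1$. With $N_t=\|\Theta(t)\|$ it follows that

$$N_{t+1}-1=(N_t-1)\left[1-\mu\sigma_mN_t^3(1+N_t)\right]+o(1).$$

The bracket stays in a compact subset of $(0,1)$, so $N_t\to1$. The sign of $\phi_m$ is eventually constant.

If $\phi_1^2(0)\ge S+1$, induction gives $c_1\le1-\mu\sigma_1s(s-1)\le-1-\mu\sigma_1S$ at every step. ∎

The divergence conditions hold on sets with nonempty interior. Hence the largest ball about the origin with almost everywhere convergence has squared radius exactly $\bar s$ for (1). For (2), its squared radius lies in $[S-1,S+1]$.

### C. THE MCA ALGORITHM OF CHEN ET AL.

The rule proposed in [1] has the DDT system

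$$\Theta(t+1)=\Theta(t)-\mu\left[R\Theta(t)-(0.5-\|\Theta(t)\|)\Theta(t)\right].\tag{5}$$

Convergence is proved there for $\|\Theta(0)\|\le1-2\sigma_m$. Under the same conditions on $\sigma_m$ and $\mu$, each direction has a threshold.

*Theorem 3:* Suppose that $\sigma_m<0.5$ and $\mu\le\min\{2,1/(\sigma_1+|2\sigma_m-0.5|)\}$. Let $u$ be a unit vector with $u^Ta_m\ne0$.

There is a finite $r^*\ge1/\mu+0.5-\sigma_m$ such that the run of (5) from $ru$ diverges for every $r>r^*$. It converges to $\pm(0.5-\sigma_m)a_m$ for all but countably many $r\in(0,r^*)$.

*Proof:* Put $N_t=\mu\|\Theta(t)\|$ and $b_j=1+\mu(0.5-\sigma_j)$. Then $c_j=b_j-N_t$, with $1<b_m\le2$ and $b_1>b_m-1$.

For $N_t\le b_m$ we have $c_1>-1$. The two situations in the proof of Theorem 1 now apply to $N_t$. The equilibrium is $b_m-1$, and the bound $N(b_m-N)$ increases on $[0,b_m-1]$. Thus a run that reaches $N_t\le b_m$ converges, unless $N_t=b_m$ at the first such time.

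Suppose that the run from $ru$ has $N_\tau>b_m$ for all $\tau<t$, and let $\gamma>1$. Since $gN-b_j\ge g(N-b_j)$ for $g\ge1$, induction shows the following. At each time $\tau\le t$, every component of the run from $\gamma ru$ is at least $\gamma^{2^\tau}$ times as large in modulus.

Let $r^*$ be the infimum of those $r$ for which $N_t>b_m$ for all $t$. It lies in $[b_m/\mu,(b_m+1)/\mu]$. By the comparison, every $r>r^*$ gives divergence. Every $r<r^*$ reaches $N_t\le b_m$, and for each $t$ at most one $r$ first does so at time $t$ with equality. ∎

## III. CONSTRUCTION OF PRESCRIBED CONVERGENCE SPEEDS

Let $p=2$ for (1) and $p=4$ for (2). Throughout this section, fix

$$0<\alpha<r_n<\dots<r_1<\beta,\qquad\delta>0,\qquad0<\varepsilon<1/2.$$

Let $D$ be the compact set of all $r\in[\alpha,\beta]$ at distance at least $\delta$ from every $r_i$.

### A. THE LIMIT SYSTEM

The substitution $x=\mu^{1/p}\Theta$ turns (1) and (2) into

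$$x(t+1)=\left[(1+\omega_t)I-\|x(t)\|^pR\right]x(t),\tag{6}$$

where $\omega_t=\mu$ for (1) and $\omega_t=\sqrt\mu\,x^T(t)Rx(t)$ for (2). At $\mu=0$ this becomes

$$x(t+1)=(I-h_tR)x(t),\qquad h_t=N_t^p,\quad N_t=\|x(t)\|.\tag{7}$$

*Lemma 1:* If $N_{t+1}>N_t$ for some $t$ in (7), then $N$ increases at every later step and tends to infinity.

*Proof:* Put $A=I-h_tR$, $y=Ax(t)$ and $\gamma=N_{t+1}/N_t>1$. As in the usual analysis of the power method, $\|y\|^2=x^T(t)Ay\le N_t\|Ay\|$. Hence $\|Ay\|\ge\gamma\|y\|$.

The convex function $h\mapsto\|(I-hR)y\|$ equals $\|y\|$ at 0 and is at least $\gamma\|y\|$ at $h_t$. It is therefore at least $\gamma\|y\|$ at $h_{t+1}>h_t$. So $N_{t+2}\ge\gamma N_{t+1}$, and the argument repeats. ∎

Say that a run *falls up to time $t$* if $N_0\ge\dots\ge N_t$. By Lemma 1, a run falls up to any time at which $N$ attains its minimum over an initial segment.

### B. THE MATRIX AND THE INITIAL DIRECTION

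System (7) is invariant under $(x,R)\mapsto(cx,c^{-p}R)$, so in its analysis we may take $\beta=1/2$. Choose $\zeta>0$ such that $2\zeta$ is at most $\delta$, $\alpha$ and every gap $r_k-r_{k+1}$.

Let $K$ be a large integer, depending only on $n,\alpha,\zeta,\varepsilon$. Put

$$\lambda_*=0,\qquad\lambda_0=1/K,\qquad\lambda_k=K^{2k}\quad(1\le k\le n+1),$$

$$\Lambda=\lambda_{n+1},\qquad M=K^2\Lambda,\qquad z=e^{-\sqrt K}.$$

All estimates below are asserted for sufficiently large $K$. In particular, $z$ is smaller than any fixed negative power of $M$.

Let $R_0$ be diagonal with entries $\lambda_*,\lambda_0,\dots,\lambda_{n+1}$, and index the coordinates in the same way. Coordinate $*$ is the minor component. Coordinate 0 initially carries almost all of the norm. Each coordinate $k\ge1$ starts very small and grows while $\lambda_kh_t>2$. We choose its initial size so that it destabilizes the runs whose initial norm is above a chosen level.

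If only coordinate 0 were present, the norm would be

$$\bar N_0=r,\qquad\bar N_{t+1}=\psi(\bar N_t),\qquad\psi(N)=N(1-N^p/K).$$

The map $\psi$ is increasing and 1-Lipschitz on $[0,1]$. Put $\bar h_t=\bar h_t(r)=\bar N_t^p$. From $1+py\le(1-y)^{-p}\le1+2py$ for $0\le y\le1/(2p)$, we get

$$r^{-p}+pt/K\le1/\bar h_t\le r^{-p}+2pt/K.\tag{8}$$

For $1\le k\le n+1$, the total growth offered to coordinate $k$ by this reference run is

$$G_k(r)=\prod_{t\ge0}\max\{1,\lambda_k\bar h_t(r)-1\}.\tag{9}$$

By (8), all factors with $t\ge K\lambda_k$ equal 1. Thus $G_k$ is continuous and nondecreasing.

*Lemma 2:* There is $\kappa>0$, independent of $K$, such that for $r,r'\in[\alpha/2,1]$:

(a) $\kappa K\lambda_k\le\log G_k(r)\le K\lambda_k\log\lambda_k$;

(b) if $r'\ge r+\zeta$, then $G_k(r')\ge e^{\kappa K}G_k(r)$.

*Proof:* Every factor in (9) is at most $\lambda_k$. By (8), those with $t\le K\lambda_k/(12p)$ are at least 2. This gives (a).

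Each application of $\psi$ lowers its argument by at most $1/K$. After $\lfloor\zeta K\rfloor$ steps, the reference run from $r'$ is therefore still at least $r$. These steps contribute factors of at least 2, and the remaining product is at least $G_k(r)$. This gives (b). ∎

Introduce levels $\xi_k\in[r_k-\zeta,r_k+\zeta]$ for $1\le k\le n$, and put $\xi_{n+1}=\alpha/2$. Define the unit vector $u=u(\xi)$ by

$$u_*=z,\qquad u_k=1/G_k(\xi_k)\quad(1\le k\le n+1),\qquad u_0>0.\tag{10}$$

It depends continuously on $\xi$. We now study (7) with $R=R_0$ and $x(0)=ru$, where $r\in[\alpha,1/2]$.

If $N_\tau\le1$ for all $\tau<t$, then Lemma 2(a) gives

$$|x_j(t)|\le u_j\lambda_j^t\le z^2\qquad(j\ge1,\ t\le\lambda_j+1).\tag{11}$$

We shall also use that $v\mapsto\log\max\{1,v-1\}$ is nondecreasing and 1-Lipschitz, and that $|1-v|\le\max\{1,v-1\}$ for $v\ge0$.

### C. DIVERGENCE AND COLLAPSE OF THE NORM

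*Lemma 3:* Let $1\le k\le n+1$, and suppose that $r\le\xi_j-\zeta$ for all $1\le j<k$.

(a) For $t\le\lambda_k$ we have $|N_t-\bar N_t|\le2zt$, and $|x_j(t)|\le z^2$ for all $j\ge1$. In particular, $h_{\lambda_k}\le K/\lambda_k$.

(b) If also $r\ge\xi_k+\zeta$, then the run diverges and $h_t\ge2/\lambda_k$ for all $t$.

*Proof:* For (a), the case $t=0$ follows from (11). Suppose that both bounds hold up to time $t<\lambda_k$. Then $N_\tau\le1$ and $|h_\tau-\bar h_\tau|\le8zM$ for $\tau\le t$.

For $1\le j<k$, Lemma 2(b) gives

$$|x_j(t+1)|\le u_jG_j(r)e^{8zM^3}\le2e^{-\kappa K}\le z^2.$$

For $j\ge k$ the same bound follows from (11). Thus, at times $t$ and $t+1$, the coordinates other than 0 have joint norm at most $2z$.

Since $x_0(t+1)=(1-h_t/K)x_0(t)$, we obtain $|N_{t+1}-\psi(N_t)|\le2z$. The Lipschitz property of $\psi$ completes the induction. By (8),

$$h_{\lambda_k}\le K/(p\lambda_k)+8zM\le K/\lambda_k.$$

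For (b), let $\tau$ be the first time at which $\lambda_k\bar h_\tau<2+1/M$. Then $\tau\le K\lambda_k\le M$.

Suppose that the run falls up to some time $t\le\tau$. Up to that time, $|x_j|\le z^2$ for $1\le j<k$. Indeed, (a) gives this until time $\lambda_k$, and afterwards $\lambda_jh\le K\lambda_j/\lambda_k<1$.

We claim that

$$N_i\ge\bar N_i-2zi\qquad(i\le t).\tag{12}$$

If (12) holds at a time $i<\tau$, then

$$\lambda_kh_i\ge\lambda_k\bar h_i-8zM^2\ge2.\tag{13}$$

Coordinates $*$, $0$ and $j\ge k$ then have multipliers of modulus at least $1-h_i/K$. Consequently,

$$N_{i+1}\ge(1-h_i/K)(N_i-2z)\ge\psi(N_i)-2z.$$

This proves (12) by induction.

The factors of $G_k(r)$ with index at least $\tau$ have product at most $(1+1/M)^M\le e$. If the run fell up to time $\tau$, then (13) and Lemma 2(b) would give

$$|x_k(\tau)|\ge ru_kG_k(r)e^{-8zM^3-1}\ge\alpha e^{\kappa K-2}>1.$$

This contradicts $N_\tau\le r$. Hence there is a first $t<\tau$ with $N_{t+1}>N_t$. By Lemma 1, the run diverges and $h_t$ is the minimum of $h$. By (13), this minimum is at least $2/\lambda_k$. ∎

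For $r=r_k$, the hypothesis $r\le\xi_j-\zeta$ for $j<k$ holds at every admissible $\xi$. The next lemma describes an outcome between the two in Lemma 3.

*Lemma 4:* Let $1\le k\le n$ and $r=r_k$. If

$$\min_{t\le\lambda_{k+1}}h_t=1/\lambda_k,$$

then $N_{\lambda_{k+1}+1}\le2z$.

*Proof:* Let $\tau$ be the first time at which the minimum is attained. The run falls up to time $\tau$. By (11), $|x_j(\tau+1)|\le z^2$ for $j>k$.

At time $\tau$, coordinates $0,\dots,k$ have multipliers in $[0,1-1/(K\lambda_k)]$. Since $N_\tau=\lambda_k^{-1/p}$, we get

$$N_{\tau+1}\le\left(1-\frac1{K\lambda_k}\right)N_\tau+2z<N_\tau.$$

Therefore $\tau=\lambda_{k+1}$.

By Lemma 3(a), $1/\lambda_k\le h_t\le K/\lambda_k$ for $\lambda_k\le t\le\lambda_{k+1}$. At these times $1/(K\lambda_k)\le\lambda_jh_t\le1$ for $0\le j<k$. Hence

$$|x_j(\tau+1)|\le\exp\left(-\frac{\lambda_{k+1}-\lambda_k}{K\lambda_k}\right)\le z^2\qquad(0\le j<k).$$

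Finally, $x_k(\tau+1)=0$ and $x_*(\tau+1)=rz$. ∎

### D. SIMULTANEOUS CHOICE OF THE ITERATION COUNTS

We use the Poincaré–Miranda theorem [19]. It states that continuous functions $H_1,\dots,H_n$ on a box in $\mathbb R^n$ have a common zero if each $H_k$ is positive on one of the two faces normal to the $k$th axis and negative on the other.

*Lemma 5:* There is $T_0$ with the following property. For any integers $T_1,\dots,T_n\ge T_0$, there are a positive definite diagonal matrix $R$ of order $n+3$ with distinct eigenvalues and a unit vector $u$ with positive entries such that the run of (7) from $ru$ satisfies:

(a) If $r=r_k$, then $C(t)<\varepsilon$ and $\sigma_1h_t>1/2$ for $t<T_k$, while $C(T_k)>1-\varepsilon$ and $\sigma_1h_{T_k}<\varepsilon$.

(b) If $r\in D$, then the run diverges.

*Proof:* Take $T_0=2M$, and first work with $R_0$. For the run from $r_ku(\xi)$, define

$$E_k(\xi)=\min_{t\le\lambda_{k+1}}h_t-\frac1{\lambda_k},\qquad F_k(\xi)=\min_{t<T_k}h_t-\frac1\Lambda,\qquad H_k=\min\{E_k,F_k\}.$$

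These functions are continuous on the box $\prod_k[r_k-\zeta,r_k+\zeta]$.

On the face $\xi_k=r_k-\zeta$, Lemma 3(b) gives $H_k>0$. On the face $\xi_k=r_k+\zeta$, Lemma 3(a) applies with index $k+1$. It gives $h_{\lambda_{k+1}}\le K/\lambda_{k+1}<1/\lambda_k$, so $H_k<0$.

Fix a common zero $\xi$ of the $H_k$. If $E_k=0$, Lemma 4 would give $F_k<0$, which contradicts $H_k=0$. Hence $F_k=0$ for every $k$.

Consider the run from $r_ku$. Let $\tau<T_k$ be the first time at which $h_\tau=1/\Lambda$. The run falls up to time $\tau$. At that time every coordinate except $*$ has a multiplier in $[0,1)$, and these coordinates do not all vanish because $N_\tau>z$. Thus $N_{\tau+1}<N_\tau$, and $F_k=0$ forces $\tau=T_k-1$.

It follows that $x_{n+1}(T_k)=0$. It also follows that $\Lambda h_t\ge1$ and $C(t)\le z\Lambda^{1/p}<\varepsilon$ for $t<T_k$.

Next, $h_M<3/\Lambda$. Otherwise coordinate $n+1$ would at least double in modulus at each of the first $M$ steps. Lemma 2(a) would then give

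$$|x_{n+1}(M)|\ge\alpha\exp\left(K^2\Lambda\log2-K\Lambda\log\Lambda\right)>1,$$

which is impossible in a falling run.

Consequently, $1/(K\Lambda)\le\lambda_jh_t\le1$ for $0\le j\le n$ and $M\le t<T_k$. There are at least $M$ such steps, so

$$|x_j(T_k)|\le e^{-M/(K\Lambda)}=e^{-K}\le z^2\qquad(0\le j\le n).$$

Since $x_*(T_k)=r_kz\ge\alpha z$, we obtain $C(T_k)>1-\varepsilon$ and $\Lambda h_{T_k}\le\Lambda(2z)^p<\varepsilon$. This proves (a) for $R_0$.

Now let $r\in D$. Let $k$ be the first index with $r>r_k$, or $k=n+1$ if there is none. Then $r\le\xi_j-\zeta$ for $j<k$, and $r\ge\xi_k+\zeta$. Lemma 3(b) proves (b) for $R_0$.

Finally, replace $\lambda_*=0$ by a small positive number. Part (a) consists of finitely many strict inequalities, so it persists. For each $r\in D$, some inequality $N_{t+1}>N_t$ holds, and it persists for nearby $r$ and $\lambda_*$. Compactness of $D$ and Lemma 1 show that (b) persists. ∎

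We can now return to the two learning algorithms.

*Theorem 4:* Fix one of (1) and (2), and fix $\alpha,\beta,r_1,\dots,r_n,\delta,\varepsilon$ as above. There is $T_0$ such that, for any integers $T_1,\dots,T_n\ge T_0$, there exist

- a positive definite matrix $R$ of order $n+3$ with distinct eigenvalues,
- a unit vector $u$, and
- a number $\mu_0>0$

for which the following statements hold. Let $0<\mu\le\mu_0$ and $\Theta(0)=\mu^{-1/p}ru$.

(a) If $r=r_i$, the run converges to $\pm a_m/\sqrt{\sigma_m}$ for (1), or to $\pm a_m$ for (2). Moreover,

$$C(t)<\varepsilon\quad(t<T_i),\qquad C(t)>1-\varepsilon\quad(t\ge T_i).$$

(b) If $r\in[\alpha,\beta]$ and $|r-r_i|\ge\delta$ for all $i$, the run diverges.

For each such $\mu$, both statements survive sufficiently small changes of $u$, and (a) holds on an open interval about each $r_i$.

*Proof:* Take $R$ and $u$ from Lemma 5. Any finite part of a run of (6) depends continuously on $(r,u,\mu)$, including at $\mu=0$.

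Since $\sigma_m>0$, there is $B$ such that all multipliers in (6) are at most $-2$ whenever $\|x\|\ge B$ and $\mu\le1$. A run that exceeds $B$ therefore diverges. At $\mu=0$, every $r\in D$ exceeds $B$ at some time. Continuity and compactness give (b) for all small $\mu$.

For small $\mu$, the inequalities of Lemma 5(a) also hold for (6). In particular,

$$\mu\sigma_1\|\Theta(T_i)\|^p<1/2.$$

Reduce $\mu_0$ so that $\mu_0\sigma_1\le\min\{1/8,\sigma_m/2\}$. Then Theorem 1 or Theorem 2 applies from time $T_i$. Its norm bound gives $\mu\sigma_1\|\Theta(t)\|^p\le1/2$ for all $t\ge T_i$.

All later multipliers are thus positive. So $C(t)$ does not decrease, $\phi_m(t)$ never vanishes, and the run converges.

The last assertion follows because the argument uses only finitely many strict inequalities and the compactness of $D$. ∎

## IV. CONSEQUENCES FOR THE SELECTION OF INITIAL NORMS

### A. RANDOM INITIAL DIRECTIONS

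The direction in Theorem 4 is specially chosen. If repeated eigenvalues are allowed, the same behavior occurs for a random direction.

*Corollary 1:* Fix the data of Theorem 4 and $\mu\le\mu_0$. There are positive definite matrices of order $m\to\infty$ such that (a) and (b) hold with probability tending to 1 for a uniformly random unit vector $u$. Here $C(t)$ is the cosine of the angle to the minor eigenspace, and $a_m$ denotes a unit vector of that eigenspace.

*Proof:* Repeat each eigenvalue of the matrix in Theorem 4 with multiplicity $m_j$, where $m_j/m\to u_j^2$ for the vector $u$ constructed there. By the law of large numbers, the projections of a random unit vector onto the eigenspaces have norms tending to $u_j$ in probability.

The run stays in the span of these $n+3$ projections. There it is the system of Theorem 4 with a slightly changed initial direction. ∎

### B. SELECTION FROM TRAINING INSTANCES

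An *instance* is a pair $(R,u)$. In the model of [15], a selector inspects $\ell$ independent instances from an unknown distribution. It then chooses one value $r\in[\alpha,\beta]$ for use on a new instance from that distribution. The selector may be randomized and may have unlimited computing power.

*Corollary 2:* Fix one of (1) and (2), an interval $[\alpha,\beta]$ with $0<\alpha<\beta$, an integer $\ell\ge1$ and $q\in(0,1/2)$. There are $\mu>0$ and a finite family of instances, of order $O(q^{-\ell-1})$, with the following property. For every selector, there is a distribution on the family such that:

- one fixed $r\in[\alpha,\beta]$ gives convergence on every instance in its support;
- the selector's choice gives divergence on the new instance with probability at least $1-2q$.

*Proof:* Choose $n=\lceil q^{-\ell-1}\rceil$ points $r_i\in(\alpha,\beta)$ with disjoint $\delta$-neighborhoods. For each nonempty $J\subset\{1,\dots,n\}$, apply Theorem 4 to the points indexed by $J$. Choose $\mu$ small enough for all these instances.

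Draw a hidden index $i^*$ uniformly. Generate each instance by putting $i^*$ in $J$ and including every other index independently with probability $q$. Then $r_{i^*}$ always gives convergence. We may reveal the sets $J$ to the selector.

Given the sample, $i^*$ is uniform on the intersection $I$ of the $\ell$ sets. Since $|I|-1$ is binomial with parameters $n-1$ and $q^\ell$,

$$E[1/|I|]\le1/(nq^\ell)\le q.$$

So the selector chooses a point in the neighborhood of $r_{i^*}$ with probability at most $q$. Any other choice avoids divergence only if it lies in the neighborhood of an index in the new set $J$. This has probability at most $q$. Averaging over $i^*$ gives the claim. ∎

### C. GRADIENT DESCENT ON A STRONGLY CONVEX QUARTIC

In (7), changing the initial norm is equivalent to changing a step size. This transfers the construction to the strongly convex polynomial

$$F(v)=\tfrac14(v^TRv)^2+\tfrac\gamma2\|v\|^2,\qquad R\succ0,\quad\gamma>0.$$

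*Corollary 3:* Let $0<\alpha<\eta_n<\dots<\eta_1<\beta$ and $\delta>0$. For all sufficiently large integers $T_1,\dots,T_n$, there are such an $F$ on $\mathbb R^{n+3}$, a point $v(0)$ and a level $L>0$ with the following properties.

- Gradient descent with constant step $\eta_i$ converges to the minimizer, and $F(v(t))<L$ holds exactly when $t\ge T_i$.
- Every step in $[\alpha,\beta]$ at distance at least $\delta$ from all the $\eta_i$ gives divergence.

*Proof:* Apply Lemma 5 with $p=2$ to the points $\sqrt{\eta_i}$ in $[\sqrt\alpha,\sqrt\beta]$. Use the distance $\delta/(2\sqrt\beta)$ and $\varepsilon=\alpha/(2\beta)$. Put $v(0)=R^{-1/2}u$ and $L=1/(16\sigma_1^2\beta^2)$.

For a step $\eta$, the vector $x=\sqrt\eta R^{1/2}v$ obeys (6) with $\omega_t=-\eta\gamma$ and $x(0)=\sqrt\eta\,u$. At $\gamma=0$ we have $F(v(t))=h_t^2/(4\eta^2)$. By Lemma 5(a), the step $\eta_i$ gives $F>L$ before time $T_i$ and $F<L$ at time $T_i$.

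These inequalities persist for small $\gamma>0$. So does divergence, by the compactness argument in Theorem 4. From time $T_i$ on, all multipliers lie in $[0,1-\eta_i\gamma]$, so $F$ decreases to zero. ∎

## V. CONCLUSIONS

For the DDT systems of the Feng and Douglas algorithms with a small learning rate, the largest admissible initial norm that works for almost all directions is about $(2/(\mu\sigma_1))^{1/p}$. Along a particular direction, larger norms may still converge. Their positions can be prescribed up to scale, and their iteration counts can be any sufficiently large integers.

The advice to prefer a larger convergent norm therefore cannot be extended to all convergent norms. A search for the point where convergence stops can also fail, although it is justified for the rule of Chen *et al.* under their conditions. We have not determined how well conditioned the matrices can be, how wide the convergence windows can be made, or what happens for single-sample stochastic updates.
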